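# On a sharp threshold for the robustness of the logistic quasi-likelihood in spatial autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Qiao, Li and Tong (2025) showed that the logistic quasi-maximum likelihood estimator (LQMLE) of a regular time series model is consistent for all suitably scaled symmetric innovations with a finite mean. They proposed extending the method to spatial autoregression. We determine how far this extension can go. Let the weight matrix be nonnegative, with zero diagonal and spectral norm at most one. Under standard design conditions, the LQMLE is strongly consistent for all such innovations if the spatial coefficient ranges over a compact subset of $(-r_*,1)$, where $r_*=0.4011\ldots$ is explicit. The constant cannot be increased. For every coefficient in $(-1,-r_*)$, we give a directed network and a smooth symmetric innovation density for which not even a local maximizer is consistent. Every non-Gaussian quasi-likelihood in a smooth class containing the Student families also fails at some negative coefficient. The consistency proof combines an inequality of entropy-power type for the logistic loss with a determinant inequality for nonnegative matrices, both with optimal constants. It also applies to spatial time series with general conditional location and scale.

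**Keywords:** Directed network; Hadamard inequality; Identifiability; Quasi-maximum likelihood estimation; Robust estimation.

## 1 Introduction

Spatial autoregressive (SAR) models describe outcomes that are determined jointly by linked units, such as regions, firms or members of a social network (Cliff and Ord, 1973). The basic model is
$$
\mathbf y_n=\lambda\mathbf W_n\mathbf y_n+\mathbf X_n\boldsymbol\beta+\sigma\boldsymbol\eta_n . \tag{1}
$$
Here $\mathbf W_n$ is a known nonnegative $n\times n$ matrix with zero diagonal, $\mathbf X_n$ is a nonrandom design matrix, and $\boldsymbol\eta_n=(\eta_1,\dots,\eta_n)^{\top}$ has independent and identically distributed (i.i.d.) entries. A positive $\lambda$ represents imitation and a negative one competition. Links may be directed.

Model (1) is usually fitted by the Gaussian quasi-likelihood (Lee, 2004; Gupta and Robinson, 2018), whose classical theory assumes more than four moments. Robinson (2010) constructed adaptive estimators. Jin and Wang (2023), the closest work to ours on SAR models, established the consistency of non-Gaussian pseudo-likelihood estimators under identification conditions.

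For regression, Wooldridge (2020) advocated the logistic quasi-likelihood. Wang, Qiao, Li and Tong (2025), hereafter WQLT, developed it for time series of the form $y_t=g_t(\boldsymbol\theta)+\sigma_t(\boldsymbol\theta)\eta_t$. They fix the scale of the innovation by
$$
\psi(\eta):=\mathbb E\,h(\eta)=1,\qquad h(x)=x\tanh(x/2). \tag{2}
$$
Every law with $0<\mathbb E|\eta|<\infty$ can be rescaled to satisfy (2). Their consistency theorem asks nothing more of the innovation than symmetry. They name SAR models as a direction for further work, and we ask whether this robustness survives there.

The difficulty is simultaneity. At a wrong value of $\lambda$, each residual mixes several innovations, and the likelihood contains a Jacobian that may favour the mixing. This effect is familiar in independent component analysis (ICA), where the logistic likelihood is the infomax criterion of Bell and Sejnowski (1995). When the mixing matrix is unrestricted, the truth fails to be a local maximum if
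$$
\kappa(\eta):=2\,\mathbb E\eta^2\;\mathbb Ef(\eta)<1,
$$
where $f$ is the standard logistic density (Amari, Chen and Cichocki, 1997; Cardoso, 1998). Gouriéroux, Monfort and Renne (2017) treat related questions for structural vector autoregressions.

The ICA criterion does not settle the matter for (1), because the mixing matrices in (1) form a one-parameter family generated by a nonnegative matrix. We know of no earlier result giving the range of $\lambda$ on which a non-Gaussian quasi-likelihood identifies this family for all networks and all symmetric innovations.

To state our answer, let $a=1.5434\ldots$ be the positive root of $h(a)=1$. Put $k(r)=2r/(1+r^2)$ and
$$
\kappa_*=\frac{a^2-1}{2}=0.6910\ldots,\qquad r_*=\frac{1-\sqrt{1-\kappa_*^2}}{\kappa_*}=0.4011\ldots, \tag{3}
$$
so that $k(r_*)=\kappa_*$.

**Example 1.** Under (2), $\kappa(\eta)$ equals (i) $\pi^2/9$ for the logistic law; (ii) $1$ for the normal law; (iii) $h(c)/3\approx0.846$ for the uniform law on $(-c,c)$, where $c\approx2.85$; and (iv) $\kappa_*$ for the law with equal masses at $\pm a$.

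This article makes three contributions.

*First*, we prove that the global maximizer of the logistic quasi-likelihood is strongly consistent when $\lambda\|\mathbf W_n\|$ stays above $-r_*$ by a fixed margin on the parameter space. Apart from standard design conditions, we use only symmetry and (2). The result therefore covers innovations with infinite variance, and also the light-tailed laws for which unrestricted ICA fails.

*Second*, we show that $r_*$ is optimal. The counterexample is a union of directed triangles. On the same network, every non-Gaussian member of a broad class of smooth quasi-likelihoods fails somewhere in $(-1,0)$.

*Third*, we prove the two inequalities that produce the threshold. One bounds from below the logistic loss caused by mixing, and the other bounds from above the gain in the Jacobian. Their constants are optimal and do not depend on the dimension. The general plan of pairing a row-wise inequality with a Hadamard-type inequality comes from blind deconvolution and ICA (Donoho, 1981; Pham, 2000).

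Section 2 states the main results. Section 3 applies them to particular networks and to spatial time series, and Section 4 discusses what remains open. All proofs are in the supplementary materials at the end.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\operatorname{spr}(\cdot)$ for the spectral radius. The logistic loss is
$$
\rho(x)=-\log\{4f(x)\}=2\log\cosh(x/2).
$$
Thus $\rho'(x)=\tanh(x/2)$, $\rho''(x)=2f(x)=1/(1+\cosh x)$ and $\kappa_*=a^2\rho''(a)$. For $\tau\ge0$ we set
$$
\Phi(\tau)=\frac{\tau\wedge1}{2\{1+(\tau\wedge1)\}},
$$
where $\wedge$ denotes the minimum.

## 2 Methodology

### 2.1 Logistic QMLE and Its Consistency

Let $\boldsymbol\theta=(\lambda,\boldsymbol\beta^\top,\sigma)^\top$ range over $\boldsymbol\Theta$, with true value $\boldsymbol\theta_0$. Let $\Lambda$ be the set of values of $\lambda$ in $\boldsymbol\Theta$. The LQMLE $\widehat{\boldsymbol\theta}_n$ is any maximizer over $\boldsymbol\Theta$ of
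$$
\mathcal L_n(\boldsymbol\theta)=\log\det(\mathbf I-\lambda\mathbf W_n)-n\log\sigma+\sum_{i=1}^n\log f\Big(\frac{(\mathbf y_n-\lambda\mathbf W_n\mathbf y_n-\mathbf X_n\boldsymbol\beta)_i}{\sigma}\Big). \tag{4}
$$

**Assumption 1.** $\boldsymbol\Theta$ is a compact subset of $\mathbb R\times\mathbb R^p\times(0,\infty)$ containing $\boldsymbol\theta_0$, and $|\lambda|\operatorname{spr}(\mathbf W_n)<1$ for all $\lambda\in\Lambda$ and all $n$.

**Assumption 2.** $\eta_1,\eta_2,\dots$ are i.i.d. and symmetric, and satisfy (2).

**Assumption 3.** $\mathbf W_n$ is nonnegative with zero diagonal, and $\liminf_n n^{-1}\|\mathbf W_n\|_F^2>0$. The absolute row and column sums of $\mathbf W_n$ and $(\mathbf I-\lambda_0\mathbf W_n)^{-1}$ are bounded uniformly in $n$.

**Assumption 4.** The entries of $\mathbf X_n$ are uniformly bounded, and the smallest eigenvalue of $n^{-1}\mathbf X_n^\top\mathbf X_n$ has a positive lower limit.

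**Assumption 5.** For some $r\in(0,r_*)$, we have $\lambda\|\mathbf W_n\|\ge-r$ for all $\lambda\in\Lambda$ and all $n$.

**Remark 2.1.** Assumption 2 is the innovation condition of WQLT. Assumptions 1, 3 and 4 are of the kind used by Lee (2004) for networks of bounded degree. We allow $\boldsymbol\beta_0=\mathbf 0$, so the regressors need not help to identify $\lambda_0$. Assumption 5 is the new condition. It involves only known quantities and places no restriction on nonnegative values of $\lambda$.

**Theorem 1.** *Under Assumptions 1–5, $\widehat{\boldsymbol\theta}_n\to\boldsymbol\theta_0$ a.s. as $n\to\infty$.*

### 2.2 Sharpness

Let $\mathbf P$ be the $3\times3$ matrix of a cyclic permutation. By the *triangle design* we mean model (1) with
$$
n=3m,\qquad \mathbf W_n=\mathbf I_m\otimes\mathbf P,\qquad \mathbf X_n=(1,\dots,1)^\top,
$$
where Assumption 1 holds and $\boldsymbol\theta_0$ is interior to $\boldsymbol\Theta$. These weights are row-normalized and have norm one. Assumptions 3 and 4 hold.

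**Theorem 2.** *In the triangle design, suppose that Assumption 2 holds, $\mathbb E\eta_1^2<\infty$, $\lambda_0\in(-1,0)$ and*
$$
\kappa(\eta_1)<k(|\lambda_0|). \tag{5}
$$
*Then:*

*(i) there is a neighbourhood of $\boldsymbol\theta_0$ that a.s. contains no local maximizer of $\mathcal L_n$ for all large $n$;*

*(ii) $\liminf_n|\widehat\lambda_n-\lambda_0|>0$ a.s.*

*For each $\lambda_0\in(-1,-r_*)$, some symmetric mixture of two normal laws satisfies (2) and (5).*

Theorems 1 and 2 together locate the threshold.

**Corollary 1.** *Let $\boldsymbol\Theta$ be a compact box with nonempty interior and $\Lambda=[\lambda_-,\lambda_+]\subset(-1,1)$. If $\lambda_->-r_*$, the LQMLE is strongly consistent in every model with $\|\mathbf W_n\|\le1$ that satisfies Assumptions 1–4. If $\lambda_-<-r_*$, it is inconsistent in one such model, with $p=1$.*

**Remark 2.2.** The failure is not confined to bimodal laws. The uniform law in Example 1 is one of those simulated by WQLT, and it satisfies (5) for $-1<\lambda_0<-0.552$.

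Changing the quasi-density does not restore the whole interval $(-1,1)$. For a quasi-density $e^{-q}$, the counterpart of (2) is $\mathbb E\{\eta q'(\eta)\}=1$.

**Theorem 3.** *Let $e^{-q}$ be a non-normal density. Suppose that $q$ is even and twice continuously differentiable, $q''$ is bounded, and $xq'(x)$ is strictly increasing on $(0,\infty)$. Then there is a symmetric innovation law with a smooth positive density, finite moments of all orders and $\mathbb E\{\eta q'(\eta)\}=1$ for which the following holds. In the triangle design, for every $\lambda_0$ sufficiently close to $-1$, conclusion (i) of Theorem 2 holds with $f$ replaced by $e^{-q}$ in (4).*

This class includes all Student $t$ densities and all densities proportional to a positive power of $f$.

### 2.3 Two Inequalities

The first inequality shows that mixing independent innovations has a cost that no change of location or scale can remove.

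**Theorem 4.** *Let $\eta_0,\dots,\eta_m$ be independent and symmetric, with $\psi(\eta_j)=1$ for each $j$. For all $s>0$, $\mu\in\mathbb R$ and $\mathbf b\in\mathbb R^m$,*
$$
\mathbb E\rho\Big\{s\Big(\eta_0+\sum_{j=1}^mb_j\eta_j\Big)+\mu\Big\}-\mathbb E\rho(\eta_0)-\log s\ \ge\ \kappa_*\Phi(\|\mathbf b\|^2). \tag{6}
$$

The second inequality bounds the Jacobian in terms of the same function $\Phi$.

**Theorem 5.** *Let $\mathbf W$ be a nonnegative square matrix with zero diagonal, and let $0\le r\le0.402$. Suppose that $\lambda$ and $\lambda_0$ belong to $\{u:u\|\mathbf W\|\ge-r,\ u\operatorname{spr}(\mathbf W)<1\}$. Then $\mathbf A=(\mathbf I-\lambda\mathbf W)(\mathbf I-\lambda_0\mathbf W)^{-1}$ has a positive determinant and a positive diagonal, and*
$$
\log\det\mathbf A\le\sum_i\log A_{ii}+k(r)\sum_i\Phi(\tau_i),\qquad \tau_i=\sum_{j\ne i}\frac{A_{ij}^2}{A_{ii}^2}. \tag{7}
$$

**Remark 2.3.** Both constants are optimal. For (6), take $\eta_j=\pm a$, $s=1$, $\mu=0$ and $\mathbf b\to\mathbf 0$. For (7), take $\mathbf W=\mathbf P$, $\lambda_0=-r$ and $\lambda\downarrow\lambda_0$. Then $\mathbf A$ is proportional to $\mathbf I+\varepsilon(\mathbf P-r\mathbf P^2)$ with $\varepsilon\to0$, so
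$$
\log\det\mathbf A-\sum_i\log A_{ii}=3r\varepsilon^2+O(\varepsilon^3),\qquad \sum_i\Phi(\tau_i)\sim\tfrac32(1+r^2)\varepsilon^2 .
$$
At $r=0$, (7) is a case of Hadamard's inequality for M-matrices and their inverses (Horn and Johnson, 1991, Section 2.5).

Applying (6) to row $i$ of $\mathbf A$ with $s=s_iA_{ii}$, summing over $i$ and using (7) gives the identifiability bound behind Theorem 1.

**Corollary 2.** *Under Assumption 2 and the conditions of Theorem 5, for all $s_i>0$ and $\mu_i\in\mathbb R$,*
$$
\sum_i\mathbb E\big[\rho\{s_i(\mathbf A\boldsymbol\eta)_i+\mu_i\}-\rho(\eta_i)-\log s_i\big]-\log\det\mathbf A\ \ge\ \{\kappa_*-k(r)\}\sum_i\Phi(\tau_i). \tag{8}
$$

## 3 Applications

### 3.1 Row-Normalized Networks

Suppose that the rows of $\mathbf W_n$ sum to one and its column sums are at most $c$. Then $\operatorname{spr}(\mathbf W_n)=1$ and $\|\mathbf W_n\|\le\sqrt c$. Assumption 5 therefore holds for every compact $\Lambda\subset(-r_*/\sqrt c,\,1)$.

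If every unit has the same fixed number of equally weighted incoming and outgoing links, then $c=1$ and Assumption 3 is automatic. The triangle design belongs to this class, so the threshold for the class is exactly $-r_*$.

### 3.2 Undirected Networks

The loss of identifiability requires complex eigenvalues. Suppose that $\mathbf W$ has real eigenvalues $w_j$, not all zero. This holds for a nonzero symmetric weight matrix and for its row-normalized version.

Let $|\lambda|,|\lambda_0|<1/\operatorname{spr}(\mathbf W)$ and put $z_j=(1-\lambda w_j)/(1-\lambda_0w_j)>0$. Bound $\rho$ from below by its tangent at $\eta_i$. With $s_i\equiv s$, the left side of (8) is then at least
$$
s\operatorname{tr}\mathbf A-n-n\log s-\log\det\mathbf A=\sum_j\{sz_j-1-\log(sz_j)\}.
$$
The $w_j$ sum to zero, so they are not all equal, and this bound is positive whenever $\lambda\ne\lambda_0$. Thus $\lambda_0$ is identified without Assumption 5.

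### 3.3 Spatial Time Series Models

Consider a fixed number $d$ of units observed over time:
$$
\mathbf y_t=\lambda\mathbf W\mathbf y_t+\mathbf g_t(\boldsymbol\beta)+\mathbf S_t(\boldsymbol\beta)\boldsymbol\eta_t,\qquad t\in\mathbb Z. \tag{9}
$$
The matrix $\mathbf W\neq\mathbf 0$ is nonnegative with zero diagonal. The vector $\mathbf g_t(\boldsymbol\beta)$ and the diagonal matrix $\mathbf S_t(\boldsymbol\beta)$ are measurable functions of $\mathbf y_{t-1},\mathbf y_{t-2},\dots$ and are continuous in $\boldsymbol\beta$. The diagonal entries of $\mathbf S_t$ are at least $\underline\sigma>0$ for all arguments. Model (9) adds a spatial lag to the general model of WQLT.

Let $\widetilde{\mathbf g}_t$ and $\widetilde{\mathbf S}_t$ be computed from initial values in place of $\mathbf y_0,\mathbf y_{-1},\dots$. With $\boldsymbol\theta=(\lambda,\boldsymbol\beta^\top)^\top$, the LQMLE maximizes $\sum_{t=1}^n\widetilde\ell_t(\boldsymbol\theta)$ over a compact set $\boldsymbol\Theta\ni\boldsymbol\theta_0$, where
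$$
\widetilde\ell_t(\boldsymbol\theta)=\log\det(\mathbf I-\lambda\mathbf W)-\log\det\widetilde{\mathbf S}_t-\sum_{i=1}^d\rho\big[\{\widetilde{\mathbf S}_t^{-1}(\mathbf y_t-\lambda\mathbf W\mathbf y_t-\widetilde{\mathbf g}_t)\}_i\big].
$$

**Theorem 6.** *Suppose that:*

*(i) $\{\mathbf y_t\}$ is strictly stationary and ergodic, the $\eta_{it}$ are i.i.d., symmetric and satisfy (2), and $\boldsymbol\eta_t$ is independent of $\mathbf y_{t-1},\mathbf y_{t-2},\dots$;*

*(ii) $(\mathbf g_t(\boldsymbol\beta),\mathbf S_t(\boldsymbol\beta))=(\mathbf g_t(\boldsymbol\beta_0),\mathbf S_t(\boldsymbol\beta_0))$ a.s. only for $\boldsymbol\beta=\boldsymbol\beta_0$;*

*(iii) $\mathbb E\sup_{\boldsymbol\Theta}\|\mathbf g_t\|^\iota+\mathbb E\|\mathbf S_t(\boldsymbol\beta_0)\|^\iota<\infty$ for some $\iota>0$;*

*(iv) $\sup_{\boldsymbol\Theta}(\|\widetilde{\mathbf g}_t-\mathbf g_t\|+\|\widetilde{\mathbf S}_t-\mathbf S_t\|)=O(\gamma^t)$ a.s. for some $\gamma\in(0,1)$;*

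*(v) for some $r\in(0,r_*)$ and all $\lambda\in\Lambda$, we have $\lambda\operatorname{spr}(\mathbf W)<1$ and $\lambda\|\mathbf W_t\|\ge-r$ a.s., where $\mathbf W_t=\mathbf S_t(\boldsymbol\beta_0)^{-1}\mathbf W\mathbf S_t(\boldsymbol\beta_0)$.*

*Then the LQMLE is strongly consistent.*

Conditions (i)–(iv) are vector versions of the consistency assumptions of WQLT. If the units share one volatility process, then $\mathbf W_t=\mathbf W$, and (v) reads $\Lambda\subset(-r_*/\|\mathbf W\|,\,1/\operatorname{spr}(\mathbf W))$. The constant is again sharp, because the triangle design is (9) with $\mathbf W=\mathbf P$ and constant location and scale.

## 4 Conclusion and Discussion

Under the conditions above, the robustness of the LQMLE extends to spatial autoregression for all stable positive coefficients, and for negative coefficients above $-r_*/\|\mathbf W\|$. The constant $r_*$ cannot be increased. It is determined by a least favourable innovation, which takes the values $\pm a$, and a least favourable network, the directed triangle.

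We have not treated consistency at the endpoint $-r_*$, limiting distributions, or the extent to which strong regressors restore identifiability. The threshold is a worst case, and a particular network may allow a wider range. We also do not know whether the spectral norm in Assumption 5 can be replaced by the spectral radius. That would give the range $(-r_*,1)$ for all row-normalized networks.

## Supplementary Materials

The equation $h(a)=1$ is equivalent to $e^a=(a+1)/(a-1)$, which gives $1.543<a<1.544$. Consequently
$$
0.4<r_*<0.402,\qquad \rho''(a)>0.289,\qquad a^2/8+\kappa_*<1. \tag{S.1}
$$
By convexity, $\rho(sx)\ge\rho(x)+(s-1)h(x)$. Hence, for symmetric $\eta$ satisfying (2),
$$
\mathbb E\rho(s\eta+\mu)-\mathbb E\rho(\eta)-\log s\ge(s-1-\log s)+\{\mathbb E\rho(s\eta+\mu)-\mathbb E\rho(s\eta)\}. \tag{S.2}
$$
The term in braces is even in $\mu$ and has a continuous positive second derivative. For fixed $s$ and bounded $\mu$, it is therefore at least a positive multiple of $\mu^2$.

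### S.1 Proof of Theorem 4

Put $V=\sum_{j\ge1}b_j\eta_j$ and $\tau=\|\mathbf b\|^2$. The left side of (6) is even and convex in $\mu$, so we may take $\mu=0$. The map $c\mapsto\mathbb E\rho(s\eta_0+cV)$ is also even and convex, so we may shrink $\mathbf b$ and assume $\tau\le1$. The case $\tau=0$ follows from (S.2). Assume $0<\tau\le1$.

**Step 1: comparison with the two-point law.** Let $q$ be even, nonnegative and continuously differentiable, with $q'/h'$ nondecreasing on $(0,\infty)$. Then $q$ is a convex function of $h$, so Jensen's inequality and (2) give $\mathbb Eq(\eta_j)\ge q(a)$. We apply this twice, using
$$
h'(x)=\tanh(x/2)\,(1+x/\sinh x).
$$

For $q=\rho''$, the ratio $q'/h'=-1/\{1+\cosh x+x\coth(x/2)\}$ is increasing. Hence
$$
\mathbb E\rho''(\eta_0)\ge\rho''(a). \tag{S.3}
$$

Next, note the identity
$$
\tfrac12\{\rho(c+y)+\rho(c-y)\}=\log\frac{\cosh c+\cosh y}{2}. \tag{S.4}
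$$
Let $q(x)$ be this expression at $y=bx$, where $0<b\le1$. Then
$$
\frac{q'(x)}{h'(x)}=b\cdot\frac{\tanh(bx/2)}{\tanh(x/2)}\cdot\frac{1+\cosh bx}{\cosh c+\cosh bx}\cdot\frac1{1+x/\sinh x}.
$$
Each factor is positive and nondecreasing. For the first ratio, this holds because its logarithmic derivative is $b/\sinh(bx)-1/\sinh x\ge0$.

We may therefore replace the $\eta_j$ in $V$, one at a time, by independent symmetric signs times $a$, without increasing $\mathbb E\rho(V)$. The resulting sum $V_*$ has $\mathbb EV_*^2=a^2\tau$ and $\mathbb EV_*^4\le3a^4\tau^2$.

The inequality $y\coth y\le1+y^2/3$ gives $\rho'(x)\ge(x/2)/(1+x^2/24)^2$ for $x\ge0$. Integration yields $\rho(x)\ge x^2/(4+x^2/6)$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\rho(V)\ge\frac{(\mathbb EV_*^2)^2}{\mathbb E\{V_*^2(4+V_*^2/6)\}}\ge\frac{a^2\tau}{4+a^2\tau/2}.
$$
Thus
$$
2\rho''(a)\,\mathbb E\rho(V)\ge\omega:=\frac{\kappa_*\tau}{2+a^2\tau/4},\qquad \omega<\tfrac12. \tag{S.5}
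$$

**Step 2: a product bound.** By (S.4) and the symmetry of $V$,
$$
\mathbb E\rho(s\eta_0+sV)-\mathbb E\rho(s\eta_0)=\mathbb E\log\Big\{1+2\rho''(s\eta_0)\frac{\cosh sV-1}{2}\Big\}.
$$
We have $2\rho''\in[0,1]$, and $\log(1+cz)\ge c\log(1+z)$ for $c\in[0,1]$ and $z\ge0$. By independence and (S.2), the left side of (6) is at least
$$
U(s):=s-1-\log s+2\,\mathbb E\rho''(s\eta_0)\,\mathbb E\rho(sV).
$$

**Step 3: minimizing over the scale.** If $s\le1$, then $\rho''(sx)\ge\rho''(x)$. Also $\rho(sx)\ge s^2\rho(x)$, because $\rho'$ is concave on $[0,\infty)$. By (S.3) and (S.5),
$$
U(s)\ge\tfrac12(1-s)^2+\omega s^2\ge\frac{\omega}{1+2\omega}.
$$

Now let $s=e^\ell\ge1$. From $|x|\le2|\sinh(x/2)|$ we obtain
$$
|x\rho'''(x)|=h(x)\rho''(x)\le\operatorname{sech}(x/2)-\operatorname{sech}^3(x/2)\le\frac2{3\sqrt3}<\sqrt2\,\rho''(a).
$$
Hence $\mathbb E\rho''(s\eta_0)\ge\rho''(a)\max(1-\sqrt2\,\ell,0)$. Since $\rho(sV)\ge\rho(V)$ and $\omega<1/2$,
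$$
U(s)\ge\tfrac12\ell^2+\omega(1-\sqrt2\,\ell)\ge\omega-\omega^2\ge\frac\omega{1+2\omega}.
$$

Finally, (S.1) gives
$$
\frac{\omega}{1+2\omega}=\frac{\kappa_*\tau}{2\{1+(a^2/8+\kappa_*)\tau\}}\ge\kappa_*\Phi(\tau).\qquad\square
$$

### S.2 Proof of Theorem 5

**Step 1: formulas at one unit.** Fix $i$, put that index first, and write
$$
\mathbf W=\begin{pmatrix}0&\mathbf b^\top\\ \mathbf c&\mathbf T\end{pmatrix},\qquad
\varphi(u)=u\,\mathbf b^\top(\mathbf I-u\mathbf T)^{-1}\mathbf c=\sum_{j\ge1}\pi_ju^j,
$$
where $\pi_j=\mathbf b^\top\mathbf T^{j-1}\mathbf c\ge0$. Set
$$
\varphi_0=\varphi(\lambda_0),\qquad \boldsymbol\xi^\top=\mathbf b^\top(\mathbf I-\lambda_0\mathbf T)^{-1},\qquad \boldsymbol\zeta=(\mathbf I-\lambda_0\mathbf T)^{-1}\mathbf c .
$$
The dependence of these quantities on $i$ is suppressed.

Every $u$ in the interval of the theorem satisfies $|u|\operatorname{spr}(\mathbf W)<1$, and $\operatorname{spr}(\mathbf T)\le\operatorname{spr}(\mathbf W)$ by nonnegativity. Whenever $|u|\operatorname{spr}(\mathbf W)<1$,
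$$
1-u\varphi(u)=\det(\mathbf I-u\mathbf W)/\det(\mathbf I-u\mathbf T)>0 .
$$
Taking $w=\max(|u|,|\lambda_0|)$ then shows that $|u\varphi_0|\le w\varphi(w)<1$.

Let $\mathbf G(u)=\mathbf W(\mathbf I-u\mathbf W)^{-1}$. Block inversion gives $G_{ii}(u)=\varphi(u)/\{1-u\varphi(u)\}$. It also shows that the off-diagonal parts of row $i$ and column $i$ of $\mathbf G(\lambda_0)$ have norms
$$
R_i=\frac{\|\boldsymbol\xi\|}{1-\lambda_0\varphi_0},\qquad C_i=\frac{\|\boldsymbol\zeta\|}{1-\lambda_0\varphi_0}.
$$
In particular $\sum_iR_i^2=\sum_iC_i^2$. For later use, the relations $\mathbf b^\top=\boldsymbol\xi^\top(\mathbf I-\lambda_0\mathbf T)$ and $|\lambda_0\varphi_0|<1$ imply
$$
\sum_iR_i^2\ge\frac{\|\mathbf W\|_F^2}{4(1+|\lambda_0|\|\mathbf W\|)^2}. \tag{S.6}
$$

Put $\mathbf A(u)=\mathbf I-(u-\lambda_0)\mathbf G(\lambda_0)$, so that $\mathbf A=\mathbf A(\lambda)$. Its determinant is positive, and
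$$
A_{ii}(u)=\frac{1-u\varphi_0}{1-\lambda_0\varphi_0}>0,\qquad
\tau_i(u)=\frac{(u-\lambda_0)^2R_i^2}{A_{ii}(u)^2},\qquad
\tau_i'(u)=\frac{2(u-\lambda_0)R_i^2}{A_{ii}(u)^3}. \tag{S.7}
$$
Define $D(u)=\log\det\mathbf A(u)-\sum_i\log A_{ii}(u)$. Then $D(\lambda_0)=0$. Since the derivative of $\log\det\mathbf A(u)$ is $-\operatorname{tr}\mathbf G(u)$,
$$
D'(u)=\sum_i\frac{\varphi_0-\varphi(u)}{(1-u\varphi_0)\{1-u\varphi(u)\}}. \tag{S.8}
$$

**Step 2: reduction to two cases.** The result is trivial if $\mathbf W=\mathbf 0$ or $\lambda=\lambda_0$. Otherwise we rescale so that $\|\mathbf W\|=1$. Letting $u\uparrow1$ in $u\varphi(u)<1$ gives $\sum_j\pi_j\le1$.

If $u+\lambda_0\ge0$, then $(u-\lambda_0)(u^j-\lambda_0^j)\ge0$ for every $j$. On this set, $D$ is therefore nonincreasing as $u$ moves away from $\lambda_0$. By (S.7), each $\tau_i$ is always nondecreasing as $u$ moves away from $\lambda_0$. Writing $r_0=|\lambda_0|$, we are left with two cases:

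- Case I: $\lambda_0=-r_0<\lambda\le r_0\le r$.
- Case II: $\lambda=-r_1$ with $r_0<r_1\le r$.

**Step 3: three estimates.** Let $|u|,|\lambda_0|\le r$ and $u\ne\lambda_0$.

(a) We have $(1,\lambda_0\boldsymbol\xi^\top)\mathbf W=(\varphi_0,\boldsymbol\xi^\top)$. Since $\|\mathbf W\|=1$, this gives $(1-\lambda_0^2)\|\boldsymbol\xi\|^2\le1-\varphi_0^2$. Moreover $(1-u\varphi_0)^2\ge(1-u^2)(1-\varphi_0^2)$. Hence
$$
1+\tau_i(u)\le M(u):=\frac{(1-u\lambda_0)^2}{(1-u^2)(1-\lambda_0^2)}\le\Big(\frac{1+r^2}{1-r^2}\Big)^2<2. \tag{S.9}
$$
In particular $\Phi(\tau_i)=\tau_i/\{2(1+\tau_i)\}$ in both cases.

(b) We claim that
$$
\frac{\varphi_0-\varphi(u)}{u-\lambda_0}\le K(u)\|\boldsymbol\xi\|\|\boldsymbol\zeta\|,\qquad
K(u)=\begin{cases}\dfrac{|u+\lambda_0|}{1+u^2},&|u|\le r_0,\\[2ex]
\dfrac{|u+\lambda_0|(1-r_0^2)}{(1+r_0^2)(1-u^2)},&|u|\ge r_0.\end{cases} \tag{S.10}
$$
Clearing denominators verifies the identity
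$$
\frac1{(1-uz)(1-\lambda_0z)}=\frac{1-u\lambda_0}{1+\lambda_0^2}\cdot\frac1{1-u^2z^2}+\frac{B(z)}{(1-\lambda_0z)^2},
$$
where
$$
B(z)=\frac{u+\lambda_0}{1+\lambda_0^2}\cdot\frac{(1-\lambda_0z)(\lambda_0+z)}{1-u^2z^2}.
$$
Substitute $\mathbf T$ for $z$, and multiply by $\mathbf b^\top$ on the left and $\mathbf c$ on the right. The left side becomes $\{\varphi(u)-\varphi_0\}/(u-\lambda_0)$. The first term on the right is nonnegative, because $\mathbf b$, $\mathbf c$ and $\mathbf T$ are. The second term is $\boldsymbol\xi^\top B(\mathbf T)\boldsymbol\zeta$.

Von Neumann's (1951) inequality states that $\|B(\mathbf T)\|\le\max_{|z|=1}|B(z)|$ whenever $\|\mathbf T\|\le1$ and the rational function $B$ has no pole in the closed unit disc. On the unit circle $|\lambda_0+z|=|1+\lambda_0z|$, so
$$
|B(z)|=\frac{|u+\lambda_0|}{1+\lambda_0^2}\,\Big|\frac{1-\lambda_0^2z^2}{1-u^2z^2}\Big|.
$$
Its square is a ratio of affine functions of $\operatorname{Re}z^2$. The maximum is therefore attained at $z^2=\pm1$, and it equals $K(u)$. This proves (S.10).

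(c) The next bound exchanges columns for rows:
$$
\sum_i\frac{R_iC_i}{A_{ii}(u)^j}\le e^{\gamma_j(u-\lambda_0)^2}\sum_i\frac{R_i^2}{A_{ii}(u)^j},\qquad \gamma_2=\tfrac14,\quad\gamma_3=0.51. \tag{S.11}
$$
As $i$ varies, $\varphi_0$ lies in $[-r,r^2]$ if $\lambda_0\le0$, and in $[0,r]$ if $\lambda_0\ge0$. Thus the derivatives $(\log A_{ii})'(u)=-\varphi_0/(1-u\varphi_0)$ differ between units by at most
$$
L:=\frac{r+r^2}{1-r^2}=\frac r{1-r}<0.673 .
$$
It follows that the values $\log A_{ii}(u)$ differ by at most $L|u-\lambda_0|$.

Put $w_i=A_{ii}(u)^{-j}$ and $\bar w=(\max_iw_i\cdot\min_iw_i)^{1/2}$. As in the proof of Kantorovich's inequality, and using $\sum_iC_i^2=\sum_iR_i^2$,
$$
\sum_iw_iR_iC_i\le\frac12\sum_i\Big(\frac{w_i^2R_i^2}{\bar w}+\bar wC_i^2\Big)
=\sum_iw_iR_i^2\cosh\Big(\log\frac{w_i}{\bar w}\Big).
$$
Each hyperbolic cosine is at most $\exp\{j^2L^2(u-\lambda_0)^2/8\}$, which proves (S.11).

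**Step 4: Case I.** Let $-r_0<u<r_0$ and $v=u+r_0$. A term of (S.8) is positive only if $\varphi(u)<\varphi_0$. By (S.10), such a term is at most
$$
vK(u)\frac{R_iC_i}{A_{ii}(u)^3}\,J_i,\qquad J_i=\frac{(1-u\varphi_0)^2}{(1+r_0\varphi_0)\{1-u\varphi(u)\}}.
$$

If $u\ge0$, then $0\le\varphi(u)<\varphi_0$, and so $J_i\le1$.

If $u=-x<0$, then $(1+x\varphi_0)\{1+r_0\varphi(u)\}\le(1+r_0\varphi_0)\{1+x\varphi(u)\}$, and hence
$$
J_i\le\frac{1+x\varphi_0}{1+r_0\varphi(u)}
=1+\frac{xr_0\sum_j(-1)^j\pi_j(r_0^{j-1}-x^{j-1})}{1+r_0\varphi(u)}
\le1+\frac{xr_0v}{1-r^2}\le e^{xv/2}.
$$
Here we dropped the odd terms and used $(j-1)r^{j-2}\le1$ for even $j$.

Combining these bounds with (S.7), (S.9) and (S.11), we get
$$
D'(u)\le e^{H(u)}\frac{d}{du}\sum_i\Phi\{\tau_i(u)\},
$$
where
$$
H(u)=\log\frac{r_0-u}{1+u^2}+2\log M(u)+0.51v^2+\frac v2\max(-u,0).
$$
Since $e^{H(-r_0)}=k(r_0)\le k(r)$, it suffices to show that $H$ is decreasing. For $u\ne0$,
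$$
H'(u)=-\frac1{r_0-u}+\frac{4r_0}{1+r_0u}+\frac{2u+6u^3}{1-u^4}+1.02(u+r_0)-\Big(u+\frac{r_0}2\Big)\mathbf 1_{\{u<0\}}.
$$
This expression is increasing in $r_0$, so we may replace $r_0$ by $0.402$.

For $u=-x<0$, apply $1/z\ge2/0.7-z/0.49$ to the first term. This gives
$$
H'(u)\le(-2.036+2.041x)+(1.608+0.772x)-(2x+6x^3)+(0.210-0.02x).
$$
The right side is at most $-0.21+0.8x-6x^3$. This is negative, because $0.8x-6x^3<0.12$ for all $x\ge0$.

For $u>0$,
$$
H'(u)\le-(2.48+6.18u)+1.608+3.1u+(1.02u+0.411)<0.
$$
Integrating from $\lambda_0$ to $\lambda$ proves (7) in Case I.

**Step 5: Case II.** Now $\lambda=-r_1<\lambda_0$, and
$$
D(\lambda)=\sum_i\int_\lambda^{\lambda_0}\frac{\varphi(u)-\varphi_0}{(1-u\varphi_0)\{1-u\varphi(u)\}}\,du .
$$
The integrand is positive only if $\varphi(u)>\varphi_0$. By Step 2, this requires $u=-x$ with $r_0<x\le r_1$. In that event $1+x\varphi(u)\ge1+x\varphi_0$, and (S.10) bounds the integrand by
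$$
\frac{1-r_0^2}{1+r_0^2}\cdot\frac{(x^2-r_0^2)\|\boldsymbol\xi\|\|\boldsymbol\zeta\|}{(1-x^2)(1+x\varphi_0)^2}.
$$
Because $\varphi_0\le r_0\le x$, the last denominator is nonincreasing in $x$. We replace it by its value at $r_1$ and integrate, obtaining
$$
D(\lambda)\le\frac{(1-r_0^2)(r_1-r_0)^2(r_1+2r_0)}{3(1+r_0^2)(1-r_1^2)}\sum_i\frac{R_iC_i}{A_{ii}(\lambda)^2}.
$$
By (S.11), (S.7) and (S.9), it follows that $D(\lambda)\le\Gamma(\lambda_0)\sum_i\Phi\{\tau_i(\lambda)\}$, where
$$
\Gamma(\lambda_0)=\frac{2(r_1+2r_0)}{3(1+r_0^2)(1-r_1^2)^2}\cdot\frac{(r_1-r_0)^2(1+r_1\lambda_0)^2}{(r_1+\lambda_0)^2}\,e^{(r_1+\lambda_0)^2/4}.
$$

The negative sign of $\lambda_0$ gives the larger value, since
$$
\log\frac{\Gamma(r_0)}{\Gamma(-r_0)}=4\operatorname{artanh}(r_0r_1)-4\operatorname{artanh}(r_0/r_1)+r_0r_1\le r_0r_1(5-4/r_1^2)\le0.
$$
Furthermore,
$$
\frac{\partial}{\partial r_0}\log\Gamma(-r_0)=\frac2{r_1+2r_0}-\frac{r_1-r_0}2-\frac{2r_1}{1-r_0r_1}-\frac{2r_0}{1+r_0^2}\ge\frac2{3r_1}-\frac{4r_1}{1-r_1^4}.
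$$
The last expression is positive, because $6r_1^2+r_1^4<0.996$ for $r_1\le0.402$. Therefore
$$
\Gamma(\lambda_0)\le\lim_{r_0\uparrow r_1}\Gamma(-r_0)=k(r_1)\le k(r).\qquad\square
$$

### S.3 Proof of Theorem 1

The vector of standardized residuals at $\boldsymbol\theta$ is $s\mathbf A\boldsymbol\eta_n+\boldsymbol\mu$, where $s=\sigma_0/\sigma$ and $\boldsymbol\mu=(\mathbf A\mathbf X_n\boldsymbol\beta_0-\mathbf X_n\boldsymbol\beta)/\sigma$. Hence
$$
Q_n(\boldsymbol\theta):=\mathbb E\{\mathcal L_n(\boldsymbol\theta_0)-\mathcal L_n(\boldsymbol\theta)\}
$$
is the left side of (8) with $s_i\equiv s$. The quantities $A_{ii}$ and $R_i$ are uniformly bounded. By (8), (S.6) and (S.7), there is $c>0$ such that, for all large $n$,
$$
Q_n(\boldsymbol\theta)\ge cn(\lambda-\lambda_0)^2\quad\text{on }\boldsymbol\Theta. \tag{S.12}
$$

Let $Z_n(\boldsymbol\theta)=n^{-1}\sum_i\rho\{s(\mathbf A\boldsymbol\eta_n)_i+\mu_i\}$, the random part of $-\mathcal L_n/n$. We have $|\rho'|\le1$, and the absolute column sums of $\mathbf A$ are bounded. So $Z_n$ is $(C/n)$-Lipschitz in $\boldsymbol\eta_n$ for the $\ell_1$ norm.

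Replace each $\eta_i$ by $\eta_i\mathbf 1_{\{|\eta_i|\le N\}}$. By the bounded differences inequality (McDiarmid, 1989), the truncated version of $Z_n$ deviates from its mean by more than $\varepsilon$ with probability at most $2\exp\{-n\varepsilon^2/(2C^2N^2)\}$. The Borel–Cantelli lemma and the strong law then give
$$
\limsup_n|Z_n(\boldsymbol\theta)-\mathbb EZ_n(\boldsymbol\theta)|\le2C\,\mathbb E\big(|\eta_1|\mathbf 1_{\{|\eta_1|>N\}}\big)\quad\text{a.s.}
$$
Letting $N\to\infty$ gives pointwise convergence. The convergence is uniform on $\boldsymbol\Theta$, because $Z_n$ is Lipschitz in $\boldsymbol\theta$ with constant $C'(1+n^{-1}\sum_i|\eta_i|)$. As $\mathcal L_n(\widehat{\boldsymbol\theta}_n)\ge\mathcal L_n(\boldsymbol\theta_0)$, we obtain $Q_n(\widehat{\boldsymbol\theta}_n)/n\to0$ a.s.

Fix an outcome on which this holds. By (S.12), $\widehat\lambda_n\to\lambda_0$. Then the maximal absolute row and column sums of $\mathbf A(\widehat\lambda_n)-\mathbf I$ tend to zero, and so $n^{-1}\log\det\mathbf A(\widehat\lambda_n)\to0$.

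Take a subsequence along which $(\widehat{\boldsymbol\beta}_n,\widehat\sigma_n)\to(\boldsymbol\beta,\sigma)$, and put $s=\sigma_0/\sigma$. By (S.2), for some $c'>0$,
$$
n^{-1}Q_n(\widehat{\boldsymbol\theta}_n)\ge s-1-\log s+c'n^{-1}\|\mathbf X_n(\boldsymbol\beta-\boldsymbol\beta_0)\|^2-o(1).
$$
Hence $\sigma=\sigma_0$, and $\boldsymbol\beta=\boldsymbol\beta_0$ by Assumption 4. $\square$

### S.4 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** The function $\mathcal L_n$ is a sum of $m$ i.i.d. terms, one for each triangle. Use the coordinates $\boldsymbol\vartheta=(1,\lambda,\beta)/\sigma$, in which the standardized residuals are linear.

Let $\mathbf E=\mathbf P+\lambda_0\mathbf P^2$. Since $\mathbf E(\mathbf I-\lambda_0\mathbf P)=\mathbf P-\lambda_0^2\mathbf I$, the equations
$$
\sigma_0(\vartheta_1\mathbf I-\vartheta_2\mathbf P)=(\mathbf I+\varepsilon\mathbf E)(\mathbf I-\lambda_0\mathbf P),\qquad
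\vartheta_3=\frac{(\vartheta_1-\vartheta_2)\beta_0}{1-\lambda_0}
$$
define a straight line through the true value. Along this line, a triangle with innovation vector $\boldsymbol\eta$ contributes
$$
\text{const}+\log\det(\mathbf I+\varepsilon\mathbf E)-\sum_{i=1}^3\rho\{\eta_i+\varepsilon(\mathbf E\boldsymbol\eta)_i\}.
$$
The matrix $\mathbf E$ has zero diagonal, rows of squared norm $1+\lambda_0^2$, and $\operatorname{tr}\mathbf E^2=6\lambda_0$. The expected second derivative at $\varepsilon=0$ is therefore
$$
-6\lambda_0-3(1+\lambda_0^2)\,\mathbb E\eta_1^2\,\mathbb E\rho''(\eta_1)=3(1+\lambda_0^2)\{k(|\lambda_0|)-\kappa(\eta_1)\}>0. \tag{S.13}
$$

Near the true value, the Hessian of one triangle is continuous and bounded by $C(1+\|\boldsymbol\eta\|^2)$. By the uniform strong law, a.s. for all large $n$, the second derivative of $\mathcal L_n$ in the direction of this line is positive throughout a fixed neighbourhood. This proves (i).

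The uniform strong law also shows that $\mathcal L_n/n$ converges uniformly on $\boldsymbol\Theta$ to a continuous limit. By (S.13), $\boldsymbol\theta_0$ does not maximize the limit. By (S.2), no point with $\lambda=\lambda_0$ does better than $\boldsymbol\theta_0$. So the compact set of maximizers is disjoint from $\{\lambda=\lambda_0\}$. Every limit point of $\widehat{\boldsymbol\theta}_n$ lies in that set, which proves (ii).

Finally, let $\eta=c_\nu(a\epsilon+\nu Z)$, where $\epsilon$ is a symmetric sign, $Z$ is an independent standard normal variable, and $c_\nu$ enforces (2). As $\nu\downarrow0$, we have $c_\nu\to1$ and $\kappa(\eta)\to\kappa_*$. If $|\lambda_0|>r_*$, then $\kappa_*<k(|\lambda_0|)$, so (5) holds for small $\nu$. $\square$

**Proof of Theorem 3.** The proof of Theorem 2(i) uses only that the loss has a bounded continuous second derivative. Since $k(r)\to1$ as $r\uparrow1$, it suffices to find a law of the stated kind with $\mathbb E\eta^2\,\mathbb Eq''(\eta)<1$.

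The function $xq'(x)$ increases from zero. Its limit exceeds one, for otherwise $e^{-q}$ would not be integrable. Hence some $Z\sim N(0,\nu^2)$ satisfies $\mathbb E\{Zq'(Z)\}=1$. Integration by parts gives $\nu^2\mathbb Eq''(Z)=1$.

Put $w(x)=x^2/\nu^2+\nu^2q''(x)$. We claim that $w$ is not of the form $c_0+c_1xq'(x)$. If it were, then $c_1>0$, because $w(x)\to\infty$. The function $y(x)=q'(x)-x/(c_1\nu^2)$ would then satisfy $\nu^2y'=c_1xy+c_2$ for a constant $c_2$. That is,
$$
\frac d{dx}\big\{y(x)e^{-c_1x^2/(2\nu^2)}\big\}=\frac{c_2}{\nu^2}\,e^{-c_1x^2/(2\nu^2)}.
$$
Now $y(0)=0$ and $y$ grows at most linearly. Integration over $(0,\infty)$ gives $c_2=0$, and then $y\equiv0$. This would make $e^{-q}$ normal, so the claim holds.

There is consequently an even, smooth, compactly supported function $\chi$ with
$$
\int\chi=\int xq'(x)\chi(x)\,dx=0,\qquad\int w\chi<0 .
$$
Add $\varepsilon\chi$ to the density of $Z$. For small $\varepsilon>0$, the result is a density of the stated kind, and
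$$
\mathbb E\eta^2\,\mathbb Eq''(\eta)=1+\varepsilon\int w\chi+O(\varepsilon^2)<1.\qquad\square
$$

### S.5 Proof of Theorem 6

Define $\ell_t$ as $\widetilde\ell_t$, but with the full past. It is bounded above by a constant, and $\ell_t(\boldsymbol\theta_0)$ is integrable by (i) and (iii).

Condition on the past. The standardized residuals are $s_i(\mathbf A\boldsymbol\eta_t)_i+\mu_i$, where $\mathbf A$ is formed from $\mathbf W_t$, the $s_i$ are the diagonal entries of $\mathbf S_t(\boldsymbol\beta)^{-1}\mathbf S_t(\boldsymbol\beta_0)$, and the $\mu_i$ are determined by the past. The matrix $\mathbf W_t$ is nonzero and nonnegative, with zero diagonal and the same spectral radius as $\mathbf W$. The conditional mean of $\ell_t(\boldsymbol\theta_0)-\ell_t(\boldsymbol\theta)$ is thus the left side of (8).

If $\lambda\ne\lambda_0$, this conditional mean is positive by (v), (8), (S.6) and (S.7). If $\lambda=\lambda_0$, then by (S.2) it is nonnegative, and it vanishes only when $\mathbf g_t$ and $\mathbf S_t$ equal their true values. By (ii), we conclude that $\mathbb E\ell_t(\boldsymbol\theta)<\mathbb E\ell_t(\boldsymbol\theta_0)$ for every $\boldsymbol\theta\ne\boldsymbol\theta_0$.

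Since $|\rho'|\le1$ and the scales are bounded below, (iv) gives
$$
\sup_{\boldsymbol\Theta}|\widetilde\ell_t-\ell_t|=O(\gamma^t)\Big(1+\|\mathbf y_t\|+\sup_{\boldsymbol\Theta}\|\mathbf g_t\|\Big)\quad\text{a.s.}
$$
The last factor is stationary and has a moment of positive order. The Borel–Cantelli lemma shows that the product tends to zero a.s.

By continuity and monotone convergence, each $\boldsymbol\theta\neq\boldsymbol\theta_0$ has a neighbourhood $\mathcal U$ in $\boldsymbol\Theta$ with $\mathbb E\sup_{\mathcal U}\ell_t<\mathbb E\ell_t(\boldsymbol\theta_0)$. By the ergodic theorem, the LQMLE a.s. lies outside $\mathcal U$ for all large $n$. Finitely many such sets cover the complement in $\boldsymbol\Theta$ of any open neighbourhood of $\boldsymbol\theta_0$, and strong consistency follows. $\square$

## References

Amari, S., Chen, T.-P. and Cichocki, A. (1997). Stability analysis of learning algorithms for blind source separation. *Neural Networks* 10, 1345–1351.

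Bell, A. J. and Sejnowski, T. J. (1995). An information-maximization approach to blind separation and blind deconvolution. *Neural Computation* 7, 1129–1159.

Cardoso, J.-F. (1998). Blind signal separation: statistical principles. *Proceedings of the IEEE* 86, 2009–2025.

Cliff, A. D. and Ord, J. K. (1973). *Spatial Autocorrelation*. Pion, London.

Donoho, D. (1981). On minimum entropy deconvolution. In *Applied Time Series Analysis II*, 565–608. Academic Press.

Gouriéroux, C., Monfort, A. and Renne, J.-P. (2017). Statistical inference for independent component analysis: application to structural VAR models. *Journal of Econometrics* 196, 111–126.

Gupta, A. and Robinson, P. M. (2018). Pseudo maximum likelihood estimation of spatial autoregressive models with increasing dimension. *Journal of Econometrics* 202, 92–107.

Horn, R. A. and Johnson, C. R. (1991). *Topics in Matrix Analysis*. Cambridge University Press.

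Jin, F. and Wang, Y. (2023). Consistent non-Gaussian pseudo maximum likelihood estimators of spatial autoregressive models. *Econometric Theory*, doi:10.1017/S0266466623000026.

Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. *Econometrica* 72, 1899–1925.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics 1989*, 148–188. Cambridge University Press.

Pham, D.-T. (2000). Blind separation of instantaneous mixture of sources based on order statistics. *IEEE Transactions on Signal Processing* 48, 363–375.

Robinson, P. M. (2010). Efficient estimation of the semiparametric spatial autoregressive model. *Journal of Econometrics* 157, 6–17.

von Neumann, J. (1951). Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes. *Mathematische Nachrichten* 4, 258–281.

Wang, Z., Qiao, X., Li, D. and Tong, H. (2025). On a new robust method of inference for general time series models. arXiv:2503.08655.

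Wooldridge, J. M. (2020). On the consistency of the logistic quasi-MLE under conditional symmetry. *Economics Letters* 194, 109363.
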